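# Online Cycle-Free Placement of Arbitrary Tree Applications on Edge-Cloud Trees in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an edge computing system, the components of each arriving application must be assigned to a hierarchy of clouds without overloading any server or link. Wang, Zafer and Leung studied this problem for tree applications with at most $V$ nodes, placed permanently and in a cycle-free manner on a physical tree with $N$ nodes and a constant number of resource types. Their algorithm is $O(\log^{1+H}N)$-competitive and takes $O(V^3N^{2+H})$ time, where $H$ is the largest number of unplaced junction nodes on a root-to-leaf path. In the same model, we remove $H$ from both bounds. On a physical tree of depth $\Delta$, we give a deterministic polynomial-time algorithm that is $O(\Delta\log N)$-competitive for all tree applications. This is asymptotically optimal for every constant depth. For deep trees and any fixed $\epsilon\in(0,1]$, the ratio improves to $O(\Delta^\epsilon\log^{1-\epsilon}V\log N)$, still in polynomial time. Some dependence on depth is necessary. Under the Exponential Time Hypothesis, no deterministic polynomial-time algorithm has a polylogarithmic ratio at depth $(\log N)^{\omega(1)}$, even for one application with $V\le N$.

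## I. Introduction

Edge computing places small clouds between users and a central data center. The resulting system is usually a tree with many nodes and few layers. Applications that run on it consist of communicating components, and they arrive one at a time. The operator must place each of them without knowing what comes next, while keeping the largest server or link load small.

Wang, Zafer and Leung [1] formalized this task for tree applications and *cycle-free* placements, in which a component is never placed above or beside its parent. Their guarantees deteriorate exponentially with the number of nested *junction nodes*, that is, components with at least two children. We show that the depth of the physical tree can take the place of this parameter, and that it enters the competitive ratio at most linearly.

### A. Motivating Example

Take a system with four layers: a core cloud, regional clouds, base stations and devices. Let an application merge sensor streams in pairs, so that its graph is a complete binary tree with $V$ nodes. If the merging components may be placed freely, then $H=\Theta(\log V)$. The bounds of [1] become $N^{\Theta(\log V)}$ for the time and $(\log N)^{\Theta(\log V)}$ for the ratio. For $V=N$, both are superpolynomial.

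However, the position can change at most three times along any root-to-leaf path of this application. Our algorithm uses this fact to achieve ratio $O(\log N)$ in polynomial time.

### B. Related Work

The main result of [1] is an $O(\log^{1+H}N)$-competitive algorithm with time $O(V^3N^{2+H})$ per application. Bansal, Lee, Nagarajan and Zafer [2] allow general physical graphs. For tree applications of depth $D_A$ and equal durations, they obtain ratio $O(D_A^2\log(ND_A)\log N)$ in time $N^{O(D_A)}$. Neither running time is polynomial for all trees. Exponential prices and doubling, which we also use, go back to Aspnes et al. [3]. Azar, Naor and Rom [4] proved an $\Omega(\log m)$ lower bound for assigning unit jobs online to $m$ machines when each job has a set of permitted machines. It holds for randomized algorithms too.

The strongest applicable offline result that we know is due to Bamas, Li and Rohwedder [5, Theorem 1.1], who add packing constraints to dynamic programs. For one application, it gives an $O(V^\epsilon\log N)$-approximation in polynomial time for fixed $\epsilon$, and a polylogarithmic approximation in quasi-polynomial time. It builds on linear programs (LPs) that bound conditional expected loads, and on their recursive rounding [6], [7]. Rohwedder and Zenklusen [8] round paths recursively while conditioning only on a few earlier vertices. Our algorithm for deep trees adapts these ideas. Exact embedding into physical trees is possible in time exponential in $V$ [9].

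The closest hardness result that we know is by Azar, Panigrahi and Vardi [10]. Under a weakening of the Exponential Time Hypothesis (ETH), they exclude polynomial-time polylogarithmic approximations for Directed Steiner Tree. Like theirs, our reduction assigns variables in groups along a path and lets each branch retain only a short description of a group.

### C. Our Approach

The usual analysis of recursive rounding loses a little at every level of the application's decomposition. We arrange to lose only when the placement moves down the *physical* tree. To this end, we deliberately bias the LP probabilities so that a chain of components leaves its current physical node slightly sooner. The bias cancels the loss for all components that stay.

To keep the LP small, we identify a run of co-located components by its heaviest member instead of by its endpoints. The numbers of possible identifiers then telescope along the application tree.

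### D. Main Results

All results concern tree applications that never depart, a physical tree of depth $\Delta$, and cycle-free placements for both the algorithm and the optimum. Each physical node has $K$ resource types.

1. For every fixed $\epsilon\in(0,1]$, there is a deterministic polynomial-time online algorithm with competitive ratio
$$O\big(\min\{\Delta,\ \Delta^\epsilon\log^{1-\epsilon}V\}\cdot\log(NK)\big),$$
where $V$ is a known bound on application size (Proposition 7). The ratio $O(\Delta\log(NK))$ does not require knowing $V$. It is asymptotically optimal for constant $\Delta$ and $K$.
2. Under ETH, for small $\epsilon$ and depth bounds $D\ge(\log N)^{1/\epsilon}$, a deterministic algorithm needs time $N^{\Omega(1/\epsilon)}$ to achieve ratio $D^\epsilon$ (Proposition 3). Thus, for $K=1$ and $V\le N$, a polylogarithmic ratio is attainable in polynomial time at polylogarithmic depth, and is not attainable at depth $(\log N)^{\omega(1)}$.

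For completeness, we also observe that retuning the recursion of [1] gives ratio $O((1+H)\log(NK))$ in time $N^H$ times a fixed polynomial (Proposition 8).

Section II states the model, and Section III reduces it to a problem about one application. Section IV contains the hardness result and the algorithms. Sections V and VI discuss the results and conclude. The two longer proofs are in the appendices.

## II. Problem Formulation

### A. Definitions

**Physical Graph:** The physical graph is a tree with root $o$, $N$ nodes and depth $\Delta\ge1$. We write $|n|$ for the depth of node $n$, and $n\preceq n'$ if $n'$ is $n$ or a descendant of $n$. An *element* is one of the $K$ resources of a node, a link, or a dummy link $(n,n)$. As in [1], dummy links carry the cost of co-locating adjacent components. There are $R=NK+2N-1$ elements.

**Application Graph:** An application is a rooted tree with at most $V$ nodes, where $V\ge2$. We give its root an artificial parent, fixed at $o$ and joined to it by an edge of zero cost. Every real node $v$ then has a parent $v^-$.

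**Mapping:** A *placement* is a map $\pi$ from application nodes to physical nodes with $\pi(v^-)\preceq\pi(v)$ for all $v$. This is the cycle-free constraint of [1]. An application edge uses the path between the images of its ends, or the dummy link if they coincide.

**Costs:** Each application specifies arbitrary node costs $d_{v\to n,k}$ and link costs $b_{e\to l}$. They are nonnegative rationals or $\infty$. Infinite costs express forbidden choices, including pre-specified positions. Let $a_v(n,n')\in[0,\infty]^R$ collect the costs of $v$ and its parent edge when $v^-$ is at $n$ and $v$ is at $n'$. The *load vector* of a placement is
$$L(\pi)=\sum_v a_v(\pi(v^-),\pi(v)).$$
We assume that every application has a placement of finite load. Vector inequalities are coordinatewise, $\mathbf 1$ is the all-ones vector, and $\log$ has base two.

### B. Objective Function

Applications $1,\dots,M$ arrive in order, and each is placed irrevocably on arrival. The objective is to minimize
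$$\max_r\sum_{i=1}^M L_r(\pi_i).\tag{1}$$
We denote its offline minimum by $\mathrm{OPT}$.

Running times are per application. They are expressed through a size parameter $I$ that bounds $V$, $N$, $K$ and the bit length of the rational numbers involved. We count real arithmetic and exponentials at unit cost; Section III-C comments on precision.

## III. Basic Assignment Unit: One Application at Given Prices

### A. Sub-Problem Formulation

Call a placement *light* if its load vector is at most $\mathbf 1$. For $\lambda>0$ and prices $w\in[1,\infty)^R$, put
$$\Psi_w(L)=\sum_r w_r\big(e^{\lambda L_r}-1\big).$$
A *$\lambda$-step* receives an application and prices, and returns a placement or FAIL. If a light placement exists, it must return a placement $\pi$ such that
$$\Psi_w(L(\pi))\le\tfrac12\,w\cdot L(\pi^*)\quad\text{for every light }\pi^*.\tag{2}$$
The returned placement need not be light.

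### B. From One Application to a Stream

For an application, let $\beta=\min_\pi\max_v\|a_v(\pi(v^-),\pi(v))\|_\infty$. A bottom-up dynamic program computes $\beta$. Applications with $\beta=0$ are placed at zero cost and ignored. We initialize a reference cost $\hat J$ to the first positive value of $\beta$, so that initially $\hat J\le\mathrm{OPT}$.

**Algorithm 1: Online placement.** Start with $\ell=0\in\mathbb R^R$. For each arrival:

1. Call a $\lambda$-step with all costs divided by $\hat J$ and with prices $w_r=e^{\lambda\ell_r}$.
2. If it returns a placement whose scaled load $L$ satisfies $\sum_r e^{\lambda(\ell_r+L_r)}\le2R$, accept the placement and add $L$ to $\ell$.
3. Otherwise double $\hat J$, reset $\ell$ to zero, and return to line 1.

**Proposition 1.** *Algorithm 1 is $4\lambda^{-1}\ln(2R)$-competitive. It makes polynomially many calls per arrival.*

*Proof.* A *phase* is a period with constant $\hat J$. Suppose that $\hat J\ge\mathrm{OPT}$ in some phase. The scaled optimal load vectors then sum to at most $\mathbf 1$, so the step never fails. Let $W$ be the price vector obtained by tentatively accepting the current placement. Prices only increase within a phase, so summing (2) over the phase gives
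$$\sum_r W_r-R\le\tfrac12\sum_r W_r.$$
The test in line 2 therefore succeeds, and the phase never ends. Hence $\hat J<2\,\mathrm{OPT}$ throughout. Each phase adds at most $\hat J\lambda^{-1}\ln(2R)$ to any element, and the values of $\hat J$ sum to less than $4\,\mathrm{OPT}$.

Finally, an application has a light placement once $\hat J\ge V\beta$, and a new phase then accepts it. This bounds the number of calls. ∎

### B′. Branching Samplers

Our two main steps first construct a random placement, using a *branching sampler*. Such a sampler has an acyclic set of states, each with a probability distribution over an explicit list of moves. A move places some components, incurs a load vector, and starts independent runs from a list of later states. A complete run places each component once.

### C. Removing Randomness

**Proposition 2.** *Given a branching sampler, an outcome with $\Psi_w(L)\le\mathbb E\Psi_w(L)$ can be found deterministically in time polynomial in $I$ and the size of the sampler.*

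*Proof.* For every state and element $r$, compute the expectation of $e^{\lambda L_r}$ for a run from that state. By independence, this can be done bottom-up with sums and products. After some moves have been fixed, the conditional expectation of $e^{\lambda L_r}$ is the factor already incurred times the values of the pending states. Fix moves one at a time, always minimizing the conditional expectation of $\Psi_w$. ∎

*A Note on Precision:* Our LPs use rational prices $\bar w$ with $w\le\bar w\le2w$. Elsewhere, polynomially many bits suffice. Indeed, both samplers satisfy (2) in expectation with $1/4$ in place of $1/2$, and $w\cdot L(\pi^*)\ge\beta/\hat J$. The test in line 2 may be decided either way between $2R$ and $3R$, which only replaces $\ln(2R)$ by $\ln(3R)$.

## IV. Online Placement Algorithms for Tree Application Graphs

We first state what physical depth makes impossible. We then construct one $\lambda$-step for shallow trees and another for deep trees.

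### A. Hardness Result

We use the following consequence of ETH [11]. There is a constant $\gamma_0>0$ such that 3-colorability of graphs with $\nu$ vertices cannot be decided deterministically in time $O(2^{\gamma_0\nu})$. A *depth bound* is an integer function $D(N)\le N$ computable in time polynomial in $\log N$.

**Proposition 3 (Hardness).** *Assume ETH. There is a constant $c>0$ with the following property. Let $\epsilon\in(0,c]$ be rational, and let $D$ be a depth bound with $D(N)\ge(\log N)^{1/\epsilon}$ for large $N$. Then no deterministic algorithm with time $O(N^{c/\epsilon})$ approximates (1) within $D(N)^\epsilon$ on trees of depth at most $D(N)$. This holds for one application with $V\le N$ and $K=1$. For $D(N)=N$, it holds even when $H\le1/\epsilon$.*

*Proof.* See Appendix A. ∎

The last assertion shows that, at unrestricted depth, the exponent in the running time of [1] must grow linearly with $H$.

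### B. When the Physical Tree Is Shallow

#### 1) Algorithm Design

We use the heavy-path decomposition [12]. Join every real non-leaf node to one child with a largest subtree. This partitions the real nodes into *heavy paths*, and a root-to-leaf path switches between them at most $\log V$ times.

For a heavy path $P=(u_1,\dots,u_m)$, let $T_P$ be the subtree rooted at $u_1$. Let $\mathcal C_i$ be the set of other heavy paths whose first node is a child of $u_i$. The *weight* of index $i$ is
$$\omega_i=1+\sum_{P'\in\mathcal C_i}|T_{P'}|.$$
The weights sum to $|T_P|$.

**Layouts and Blocks:** Suppose that the parent of $u_1$ is at $n$. A *layout* for $(P,n)$ is a sequence $n=\rho_0\preceq\rho_1\preceq\dots\preceq\rho_m$, where $\rho_i$ is the position of $u_i$. Its *blocks* are the maximal intervals of $\{1,\dots,m\}$ on which $\rho$ is constant. The *own load* of a block is the sum of $a_{u_i}(\rho_{i-1},\rho_i)$ over its indices. We only consider layouts in which every own load is at most $\mathbf 1$.

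The block at $n$, if there is one, is the *staying block*. Its length is $t(\rho)$, with $t(\rho)=0$ if it is absent. All other blocks are *moving blocks*.

Layouts are the paths from $(0,n)$ to a vertex $(m,\cdot)$ in an acyclic *block graph* of polynomial size. An arc from $(i,n')$ to $(i',n'')$, with $i<i'$, represents the block $\{i+1,\dots,i'\}$ at $n''$. We require $n'\prec n''$, except that arcs leaving $(0,n)$ may have $n''=n$. Arcs whose own load is not at most $\mathbf 1$ are omitted.

**Anchors and Slots:** The *anchor* of a moving block is its index of largest weight, with ties broken toward the smallest index. The staying block has anchor $0$. For each $i$, a layout *activates* the triple $(i,\rho_i,\alpha)$, where $\alpha$ is the anchor of the block containing $i$. A *slot* is a triple that some layout activates.

For a slot $\sigma=(b,n',\alpha)$, let $B(\sigma)$ consist of the slots $(i,n',\alpha)$ with $i\ge b$ if $b\ge\alpha$, and with $i\le b$ if $b<\alpha$. Since blocks are intervals, a layout that activates a member of $B(\sigma)$ also activates $\sigma$.

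**Tasks:** We build a tree of *tasks*, each labeled by a pair $(P,n)$. The root task $\tau_0$ is labeled by the top heavy path and $o$. Every task has its own copy of the block graph and of the slots. For each of its slots $\sigma=(i,n',\alpha)$ and each $P'\in\mathcal C_i$, it has a separate child task labeled $(P',n')$. We say that this child is *attached* to $\sigma$.

**The LP:** Each task $\tau$ has a nonnegative flow of value $x_\tau$ in its block graph, from $(0,n)$ to the vertices $(m,\cdot)$. For a slot $\sigma$, let $x_\sigma$ be the flow on the arcs whose blocks activate it. We require $x_{\tau_0}=1$, and $x_{\tau'}=x_\sigma$ whenever $\tau'$ is attached to $\sigma$.

Define load vectors, linear in the flows, from the bottom up:

- $z_\sigma$ is the sum of $z_{\tau'}$ over the tasks attached to $\sigma$. For a slot $(i,n,0)$, we add $x_\sigma a_{u_i}(n,n)$.
- $z_\tau$ is the sum of $z_\sigma$ over the slots of $\tau$, plus flow times own load summed over the arcs of moving blocks.

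The LP minimizes $\bar w\cdot z_{\tau_0}$ subject to $z_{\tau_0}\le\mathbf 1$ and
$$\sum_{\sigma'\in B(\sigma)}z_{\sigma'}\le x_\sigma\mathbf 1\quad\text{for every slot }\sigma\text{ of every task}.\tag{3}$$

**How to Round It:** Set
$$\delta=\frac1{122\Delta},\qquad c_j=\delta e^{-j/\Delta}\quad(0\le j\le\Delta),\qquad\lambda=\delta/e.$$
For a task with $x_\tau>0$, decompose its flow into polynomially many paths and divide by $x_\tau$. This gives a distribution $p$ on layouts. Let $s_i=\Pr_p[t(\rho)\ge i]$, so that $s_0=1$ and $s_{m+1}=0$. On the support of $p$, define
$$q(\rho)=p(\rho)\,\frac{s_t^{1+\delta}-s_{t+1}^{1+\delta}}{s_t-s_{t+1}},\qquad t=t(\rho).\tag{4}$$
Then $q$ is a distribution with $\Pr_q[t(\rho)\ge i]=s_i^{1+\delta}$. It favors shorter staying blocks.

**Algorithm 2: Step for shallow trees.**

1. Solve the LP, and return FAIL if it is infeasible.
2. Form a sampler that starts at $\tau_0$. In each task, it draws a layout from $q$ and then independently runs all tasks attached to the activated slots.
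3. Return the outcome given by Proposition 2.

#### 2) Complexity and Competitive Ratio

The central estimate has no dependence on the size or shape of the application.

**Proposition 4 (Exponential Moments).** *Let $\tau$ be a task labeled $(P,n)$ with $x_\tau>0$. For every element $r$, the load $L$ of a run from $\tau$ satisfies*
$$\mathbb E\,e^{\lambda L_r}\le\exp\big(c_{|n|}\,z_{\tau,r}/x_\tau\big).$$

*Proof.* See Appendix B. ∎

**Proposition 5.** *Algorithm 2 is a $\lambda$-step with $1/\lambda=122e\Delta$. Its running time is $(2^\Delta I)^{O(1)}$.*

*Proof.* A light placement $\pi^*$ selects a layout in $\tau_0$, then in the tasks attached to the activated slots, and so on. Send one unit of flow along each selected layout, and none elsewhere. Then $z_{\tau_0}=L(\pi^*)$. The left side of (3) is part of this load, and it vanishes unless $\sigma$ is activated. So this solution is feasible.

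For the optimal LP solution, Proposition 4, convexity and $z_{\tau_0}\le\mathbf 1$ give
$$\mathbb E\Psi_w(L)\le(e^\delta-1)\,w\cdot z_{\tau_0}\le2(e^\delta-1)\,w\cdot L(\pi^*)\le\tfrac14\,w\cdot L(\pi^*).$$

It remains to count the tasks with a given label $(P,n)$. The path $P$ determines the heavy paths $P_0,\dots,P_k=P$ leading to it, where $k\le\log V$. It also determines the index $i_j$ at which $P_{j+1}$ leaves $P_j$. A task is then specified by a position and an anchor at each of these $k$ indices.

The positions are ancestors of $n$ with nondecreasing depths. They can be chosen in at most $\binom{\Delta+k}{k}\le2^\Delta V$ ways. Given the positions, the anchor on $P_j$ is either forced to be $0$ or has weight at least $\omega_{i_j}$. It therefore has at most
$$|T_{P_j}|/\omega_{i_j}\le|T_{P_j}|/|T_{P_{j+1}}|$$
possible values. The product of these bounds is at most $V$. There are at most $VN$ labels, and hence at most $2^\Delta V^3N$ tasks. Each contributes polynomially many variables and constraints. ∎

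### C. When the Physical Tree Is Deep

#### 1) Algorithm Design

Here we combine a separator hierarchy, as in [5], with conditioning on earlier choices only, as in [8]. In our setting the remembered positions lie on a single physical root path, which greatly reduces their number.

**Pieces:** Identify each real node with its parent edge. A *piece* is a nonempty connected set of edges, and its *top* is its highest vertex.

A piece with $m\ge2$ edges splits into two pieces of at most $2m/3$ edges each. Indeed, every branch at a centroid has at most $\lfloor(m+1)/2\rfloor\le2m/3$ edges. Take a branch with at least $m/3$ edges if one exists. Otherwise, collect branches until their total first reaches $m/3$.

Fix an integer $g\ge1$, and put $d=2^g$ and $h=\lceil2\log V/g\rceil$. Grouping $g$ rounds of splitting into one level gives nested partitions into pieces, at levels $0,\dots,h$. Level $0$ is the whole tree, and level $h$ consists of single edges. Each piece has at most $d$ subpieces at the next level.

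**Contexts:** The *context* of $v$ is $\kappa=(\kappa_0,\dots,\kappa_h)$, where $\kappa_j$ is the position of the top of the level-$j$ piece containing $v$. Thus
$$o=\kappa_0\preceq\dots\preceq\kappa_h=\pi(v^-).$$
There are at most $N\binom{\Delta+h}{h}$ such chains.

The context of $v$ and its position $n$ determine the context $\kappa'$ of a child $v'$. We have $\kappa'_j=\kappa_j$ if $v$ and $v'$ share their level-$j$ piece, and $\kappa'_j=n$ otherwise. All edges of a level-$j$ piece have the same prefix $(\kappa_0,\dots,\kappa_j)$.

**The LP:** There is a variable $y(v,\kappa,n)\ge0$ whenever $\kappa_h\preceq n$ and $a_v(\kappa_h,n)\le\mathbf 1$. Write $y(v,\kappa)=\sum_n y(v,\kappa,n)$. The constraints are as follows.

- For the application root $v$, the value $y(v,\kappa)$ is $1$ if $\kappa=(o,\dots,o)$ and $0$ otherwise.
- For a child $v'$ of $v$, the value $y(v',\kappa')$ is the sum of $y(v,\kappa,n)$ over the pairs $(\kappa,n)$ that produce $\kappa'$.
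- For each level-$j$ piece $Q$, one fixed edge $v_Q\in Q$, and each prefix $\xi=(\xi_0,\dots,\xi_j)$,
$$\sum_{v\in Q}\ \sum_{\kappa\text{ extends }\xi}\ \sum_n y(v,\kappa,n)\,a_v(\kappa_h,n)\ \le\ \mathbf 1\sum_{\kappa\text{ extends }\xi}y(v_Q,\kappa).\tag{5}$$

The objective is to minimize $\sum y(v,\kappa,n)\,\bar w\cdot a_v(\kappa_h,n)$.

**Algorithm 3: Step for deep trees.**

1. Solve the LP, and return FAIL if it is infeasible.
2. Form a sampler that places a node $v$ with context $\kappa$ at $n$ with probability $y(v,\kappa,n)/y(v,\kappa)$. It then treats the children of $v$ independently.
3. Return the outcome given by Proposition 2.

#### 2) Complexity and Competitive Ratio

**Proposition 6.** *Algorithm 3 is a $\lambda$-step with $1/\lambda=O(dh)$. Its running time is $\big(I\binom{\Delta+h}{h}\big)^{O(1)}$.*

*Proof.* The time bound follows from the number of contexts. The indicator vector of a light placement is feasible for the LP. By induction from the root, $y(v,\kappa,n)$ is the probability that the sampler gives $v$ context $\kappa$ and position $n$.

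Expose the random choices piece by piece, recursively, taking subpieces in nondecreasing order of the depths of their tops. Every node is then exposed after its parent. When a piece $Q$ is started, its prefix $\xi$ is known. All contexts in $Q$ are determined by $\xi$ and by the choices inside $Q$. Hence the law of these choices, given the past, depends only on $\xi$. Writing $L(Q)$ for their load, (5) gives $\mathbb E[L(Q)\mid\text{past}]\le\mathbf 1$.

Put $\zeta=1/(8dh)$ and $\lambda=\ln(1+\zeta/e)$. We claim that for every level-$j$ piece $Q$ and every element $r$,
$$\mathbb E\big[e^{\lambda L_r(Q)}-1\mid\text{past}\big]\le\zeta e^{-j/h}\,\mathbb E\big[L_r(Q)\mid\text{past}\big].\tag{6}$$
For $j=h$, this follows from convexity, since $L_r(Q)\le1$. For $j<h$, let $X_i=\lambda L_r(Q_i)$ for the subpieces $Q_i$ in order. We have
$$e^{\sum_iX_i}-1=\sum_i\big(e^{X_i}-1\big)\prod_{i'>i}e^{X_{i'}}.$$
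By induction, each $e^{X_{i'}}$ has conditional expectation at most $1+\zeta$ at the start of $Q_{i'}$. Given all choices through $Q_i$, the product therefore has expectation at most $(1+\zeta)^d\le e^{1/h}$. Applying (6) to each $Q_i$ proves the claim.

At level $0$, we obtain $\mathbb E\Psi_w(L)\le\zeta\,w\cdot\mathbb EL\le2\zeta\,w\cdot L(\pi^*)\le\frac14w\cdot L(\pi^*)$ for every light $\pi^*$. ∎

### D. Combining the Two Cases

**Proposition 7 (Main Result).** *For every fixed $\epsilon\in(0,1]$, cycle-free placement of tree applications with at most $V$ nodes on a physical tree of depth $\Delta$ has a deterministic online algorithm with time $I^{O(1/\epsilon)}$ per application and competitive ratio*
$$O\big(\min\{\Delta,\ \Delta^\epsilon\log^{1-\epsilon}V\}\cdot\log(NK)\big).$$
*The hidden constants are absolute. The algorithm is given $V$, except when $\epsilon=1$, where it needs no such bound.*

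*Proof.* Let $\Lambda=\log V\ge1$. If $\Delta\le\Lambda$, the minimum equals $\Delta$, and $2^\Delta\le V$. Propositions 1 and 5 give the result.

Otherwise, put $t=\Delta/\Lambda>1$ and use Proposition 6 with $g=\lceil\epsilon\log t\rceil$. Then $d\le2t^\epsilon$ and $h\le3\Lambda$, so $dh\le6\Delta^\epsilon\Lambda^{1-\epsilon}$. Proposition 1 gives the ratio. Since $\Delta/h\le tg/2$,
$$\log\binom{\Delta+h}{h}\le h\log\big(e(1+tg/2)\big)\le h(\log t+g+2)\le\frac{4gh}{\epsilon}\le\frac{4(2\Lambda+g)}{\epsilon}.$$
The binomial coefficient is thus at most $(2V^2\Delta)^{4/\epsilon}$, which gives the time bound.

For $\epsilon=1$, both cases have $1/\lambda=O(\Delta)$. A $\lambda$-step is also a $\lambda'$-step for every $\lambda'\le\lambda$. We can therefore fix one $\lambda'=\Theta(1/\Delta)$ in advance and choose the step for each application according to its own size. ∎

**Corollary 1.**

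*(a) For constant $\Delta$ and $K$, the optimal competitive ratio is $\Theta(\log N)$, and it is attained deterministically in polynomial time.*

*(b) Let $K=1$ and $V\le N$, and let $D$ be a depth bound. If $D(N)=(\log N)^{O(1)}$, a deterministic polynomial-time algorithm with polylogarithmic ratio exists. If $D(N)=(\log N)^{\omega(1)}$, none exists under ETH.*

*Proof.* The upper bounds follow from Proposition 7. The lower bound in (a) is that of [4], with the physical leaves as machines and with one-node applications. The lower bound in (b) follows from Proposition 3, with $\epsilon$ so small that $c/\epsilon$ exceeds the exponent of the supposed algorithm. ∎

### E. When Few Junction Nodes Are Unplaced

For a very deep physical tree and small $H$, the recursion of [1] remains useful. It improves if the same exponential is used at all of its levels.

**Proposition 8.** *There is a deterministic $O((1+H)\log(NK))$-competitive algorithm with time $N^HI^{O(1)}$, given a bound $H$ on the number of unplaced junction nodes on any root-to-leaf path.*

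*Proof.* Let $\gamma=H+3$ and $e^\lambda=1+1/\gamma$. By convexity, $\Psi_w(L^*)\le w\cdot L^*/\gamma$ whenever $L^*\le\mathbf 1$.

Suppose that several parts are placed in sequence, and that after each part the prices are multiplied by $e^{\lambda\cdot(\text{its load})}$. Suppose also that each part has *factor* $\theta<1$: at its current prices, its value of $\Psi$ is at most $\theta$ times the price of a comparison load. If the comparison loads sum to $L^*\le\mathbf 1$, the total load $L$ satisfies
$$\Psi_w(L)\le\theta\sum_r w_re^{\lambda L_r}L_r^*\le\theta\big(w\cdot L^*+\Psi_w(L)\big).$$
Sequencing therefore decreases $1/\theta$ by at most one, however many parts there are.

Cut the application into branches at the junction nodes with given positions. A chain whose upper end is fixed, and whose lower end may also be fixed, can be placed so as to minimize $\Psi_w$ exactly. This is a shortest-path problem in the block graph, because different blocks load different elements. Chains thus have factor $1/\gamma$.

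For any other branch, try every position of its first junction node. Place the chain leading to that node, and then recursively place the branches below it in sequence. Keep the best result. By induction, a branch with $j$ nested unplaced junction nodes has factor $1/(\gamma-j)$ against every light placement that agrees with it at its top. Placing all branches in sequence gives factor $1/(\gamma-H-1)=1/2$. This is a $\lambda$-step, and each chain is solved at most $N^H$ times. Proposition 1 completes the proof. ∎

## V. Discussion

**Is the Cycle-Free Constraint Needed?** Yes. Without it, the case $D(N)=N$ of Proposition 3 holds even when the physical tree is a star, as shown at the end of Appendix A. Small depth helps because a cycle-free placement cannot move back up.

**Performance Bound Comparison:** The table assumes constant $K$ and fixed $\epsilon$. The results of [2] and [5] also apply outside our model.

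| Result | Setting | Ratio | Time |
|---|---|---|---|
| [1] | online | $O(\log^{1+H}N)$ | $O(V^3N^{2+H})$ |
| [2] | online | $O(D_A^2\log(ND_A)\log N)$ | $N^{O(D_A)}$ |
| [5] | one application | $O(V^\epsilon\log N)$ | $I^{O(1/\epsilon)}$ |
| Proposition 7 | online | $O(\Delta\log N)$ | $I^{O(1)}$ |
| Proposition 7 | online | $O(\Delta^\epsilon\log^{1-\epsilon}V\log N)$ | $I^{O(1/\epsilon)}$ |

Taking $g=\lceil\epsilon\log V\rceil$ in Proposition 6 also gives the third row online and deterministically.

**Tightness of Competitive Ratio:** Let $K=1$, $V\le N$ and $D(N)\ge(\log N)^{4/\epsilon}$. Proposition 7, applied with $\epsilon/3$, gives ratio at most $D(N)^\epsilon$ for large $N$, with exponent $O(1/\epsilon)$ in the running time. Under ETH, Proposition 3 matches this exponent up to a constant factor for small $\epsilon$. We do not determine the best polynomial-time ratio when the depth is unbounded but polylogarithmic.

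**Practical Implications:** On a hierarchy with few layers, junction nodes need not be fixed in advance to obtain the best asymptotic ratio. However, our LPs are large, the constants are not optimized, and we have not evaluated the algorithms numerically.

## VI. Conclusions

Arbitrary tree applications can be placed online, cycle-free and in polynomial time, within a factor $O(\Delta\log(NK))$ of the best cycle-free offline placement on a tree of depth $\Delta$. This settles the order of the competitive ratio for a constant number of layers and resource types. On deep trees, the factor $\Delta$ can be reduced to any fixed positive power of $\Delta$ at the price of a logarithmic factor. Under ETH, it cannot be replaced by a polylogarithm of the instance size.

## Appendix A: Proof of Proposition 3

Take a graph with $\nu$ vertices. Split its vertices into $k$ groups of size at most $b$. Let $X_i$ be the set of proper 3-colorings of group $i$. We regard these sets as disjoint and may assume that they are nonempty. Colorings of two different groups *clash* if together they make some edge monochromatic.

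Let $p\ge3$ be a prime and $U=\mathbb F_p^2$. We use the polynomial set system of Nisan and Wigderson [13]. Read $x\in X_i$ as the coefficient vector of a polynomial of degree less than $b$, and let $S_x\subseteq U$ be its graph. Then $|S_x|=p$, and $|S_x\cap S_{x'}|<b$ for distinct $x,x'\in X_i$.

For $1\le i\le k$, a string over $U$ of length $i-1$ has *level* $i$. A *counter* of level $i<k$ is a pair $(\sigma,x)$, where $\sigma$ has level $i$ and $x\in X_i$.

**Physical Graph:** A path starts at $o$, visits all members of $X_1$, then those of $X_2$, and so on. It ends at a hub, which has one leaf for each counter. In addition, each $y\in\bigcup_iX_i$ has a *discard leaf* $\bar y$ as a child. The depth is at most $k3^b+2$.

**Application Graph:** There is one *chooser* for each string, and the empty string is the root. A chooser $\tau$ of level $j$ has two kinds of *dependents*:

- If $j<k$, it has the choosers $\tau u$ for $u\in U$. A coloring $y\in X_j$ *requires* $\tau u$ if $u\in S_y$.
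- It has its own *probe* for each counter $(\sigma,x)$ such that $\sigma u$ is a prefix of $\tau$ for some $u\in S_x$. A coloring $y\in X_j$ *requires* this probe if $x$ and $y$ clash.

Each dependent $v$ is attached by a path $\tau,g_v,v$ through a new node $g_v$.

**Costs:** The *home* of a level-$j$ chooser is the set $X_j$. The home of a probe is its counter. A probe of a level-$j$ chooser costs $p^{i-j}$ on its counter of level $i$. All other costs are zero, except for infinite costs that enforce three rules:

1. The root is at home. Every other chooser or probe is at home or on a discard leaf.
2. For $\tau$ of level $j$, the only real links that $(\tau,g_v)$ may use are the links $(y,\bar y)$ for which $y\in X_j$ does not require $v$.
3. The edge $(g_v,v)$ may not use a link to a discard leaf.

These rules have the following effect when $\tau$ is at $y\in X_j$.

$(\ast)$ If $y$ requires $v$, then $v$ must be at home, and any position in its home is allowed. Otherwise, the entire branch of $v$ can be placed at zero cost.

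In the first case, $g_v$ cannot leave $y$, so $v$ cannot reach a discard leaf, while its home lies below $y$. In the second case, put $g_v$ and all its descendants on $\bar y$.

**Colorable Graphs:** Let $x_1,\dots,x_k$ form a proper coloring. Put the root on $x_1$ and every required level-$j$ chooser on $x_j$. Put required probes at home, and discard all branches that are not required.

A level-$i$ counter $(\sigma,x_i)$ receives no load, since there are no clashes. Consider a level-$i$ counter $(\sigma,x)$ with $x\ne x_i$. A chooser that loads it has a prefix $\sigma u$ with $u\in S_x\cap S_{x_i}$. At each level $j>i$, at most $bp^{j-i-1}$ such choosers are at home. Hence $\mathrm{OPT}\le kb/p$.

**Non-Colorable Graphs:** Fix a placement of finite cost, and let $\sigma_1$ be the root. Given $\sigma_i$, let $y_i$ be its position, and obtain $\sigma_{i+1}$ by appending a uniformly random member of $S_{y_i}$. By $(\ast)$, all these choosers are at home. Some pair among $y_1,\dots,y_k$ must clash.

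Given $\sigma_i$, each possible $\sigma_j$ with $j>i$ has probability $p^{i-j}$. If its position clashes with $y_i$, its probe puts exactly this amount on the counter $(\sigma_i,y_i)$. The load of this counter is therefore at least the conditional expected number of later colorings that clash with $y_i$. Summing over $i$ and taking expectations gives $\mathrm{OPT}\ge1/k$.

The two cases differ by a factor of at least $p/(k^2b)$.

**Parameters:** Take $c\le1/6$ and let $\nu$ be large. Set
$$N=2^{\lceil400\epsilon\nu\rceil},\qquad D=D(N),\qquad b=\lfloor\tfrac14\log_3D\rfloor,\qquad k=\lceil\nu/b\rceil,$$
and choose a prime $p\in[D^{5\epsilon},D^{6\epsilon}]$. Below, hidden constants may depend on $\epsilon$.

We have $b\ge\frac17\log D$ and $3^b\le D^{1/4}$. Both $b$ and $k$ are $O(\log N)=O(D^\epsilon)$. Hence the depth is at most $D$, and the gap is $\Omega(D^{2\epsilon})$, which exceeds $D^\epsilon$. The number of strings is at most
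$$2p^{2(k-1)}\le2\cdot2^{84\epsilon\nu}\le2N^{1/4}.$$
Both trees thus have $O(k3^bN^{1/4})=O(N^{3/4})$ nodes. Add unusable leaves at $o$ until the physical tree has exactly $N$ nodes. The instance can be written down in time $O(N^3)$.

The supposed algorithm would decide 3-colorability in time $O(N^3+N^{c/\epsilon})=O(2^{1200c\nu})$. This contradicts ETH when $1200c\le\gamma_0$. Finally, only choosers can be junction nodes, so $H\le k$. For $D=N$, we have $k\le1+7/(400\epsilon)\le1/\epsilon$. ∎

*Remark (Stars Without the Cycle-Free Constraint):* Use a star whose leaves are the counters and the members of $\bigcup_iX_i$. Attach dependents directly to their choosers, and replace the three rules as follows. The root is at home, and nothing is placed at the center. A dependent $v$ of a level-$j$ chooser may not be placed on any $y\in X_j$ that requires it. The only real links its parent edge may use are those of such $y$ and those of its home.

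A required dependent is then forced home. Any other dependent can stay on its parent's leaf, with all its descendants, at zero cost. Thus $(\ast)$ holds, and the rest of the proof applies with $D=N$.

## Appendix B: Proof of Proposition 4

We first prove an inequality that combines several blocks without assuming independence. It charges the $j$th block in proportion to $j$.

**Proposition 9.** *Let $y_1,\dots,y_k\ge0$ have sum $Y$, and let $\eta>0$ satisfy $\eta k\le1$. Then*
$$e^{\eta Y}-1\le\eta Y+10\eta^2\sum_{j=1}^k j\,(e^{y_j}-1).$$

*Proof.* Assume $Y>0$, and put $W=\sum_j j(e^{y_j}-1)$. For an integer $s\ge3$, Hölder's inequality and comparison with an integral give
$$Y^s\le\Big(\sum_{j\le k}j^{-1/(s-1)}\Big)^{s-1}\sum_j jy_j^s\le\Big(\frac{s-1}{s-2}\Big)^{s-1}k^{s-2}\sum_j jy_j^s\le4k^{s-2}\sum_j jy_j^s.$$
Hence $\sum_{s\ge3}(\eta Y)^s/s!\le4\eta^2W$.

For the quadratic term, let $u=3Y/8$. If $j>u$, then $y_j\le jy_j/u$. If $j\le u$, the arithmetic-geometric mean inequality gives $y_j\le jy_j^3/(3u)+\frac23\sqrt{u/j}$. Since $\sum_{j\le u}j^{-1/2}\le2\sqrt u$ and $y+y^3/3\le2(e^y-1)$, summing yields
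$$Y\le2W/u+4u/3.$$
This is equivalent to $Y^2/2\le16W/3$. The claim follows because $4+16/3<10$. ∎

We now prove Proposition 4 by induction from the leaves of the task tree. Fix an element $r$ and a task $\tau$ labeled $(P,n)$ with $x_\tau>0$. Slots with $x_\sigma=0$ are never activated and have $z_\sigma=0$ by (3), so we ignore them. For the other slots, put $\ell_\sigma=z_{\sigma,r}/x_\sigma$. Under $p$, slot $\sigma$ is activated with probability $x_\sigma/x_\tau$.

For a layout $\rho$ in the support of $p$, define
$$F=\sum_{i\le t(\rho)}f_i,\qquad\text{where }f_i=c_{|n|}\,\ell_{(i,n,0)}.$$
For $1\le j\le\Delta-|n|$, the layout has at most one block at depth $|n|+j$. If there is none, let $G_j=0$. Otherwise, let
$$G_j=c_{|n|+j}\Big(\text{own load of the block on }r+\sum_{\sigma\text{ activated by the block}}\ell_\sigma\Big).$$
Put $G=\sum_jG_j$.

Given $\rho$, the child tasks run independently. The induction hypothesis and $\lambda\le c_j$ imply
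$$\mathbb E\,e^{\lambda L_r}\le\mathbb E_q\,e^{F+G}.\tag{7}$$
The definition of $z_\tau$ gives
$$c_{|n|}\,z_{\tau,r}/x_\tau=\mathbb E_pF+\sum_je^{j/\Delta}\,\mathbb E_pG_j.\tag{8}$$

**Step 1: The staying block incurs no loss.** We show that
$$\mathbb E_q\,e^F\le e^{\mathbb E_pF}.\tag{9}$$
Let $m'$ be the last index with $s_{m'}>0$, and put $Z_b=\sum_{i=b}^{m'}s_if_i$. Then $Z_1=\mathbb E_pF$. Constraint (3) gives $Z_b\le\delta s_b$ for $1\le b\le m'$. For $0\le b\le m'$, let
$$A_b=\mathbb E_q\Big[\exp\Big(\sum_{b<i\le t(\rho)}f_i\Big)\ \Big|\ t(\rho)\ge b\Big].$$
We prove $A_b\le\exp(Z_{b+1}/s_b)$ by downward induction, starting from $A_{m'}=1$.

For $b<m'$, put $\theta=s_{b+1}/s_b$ and $y=Z_{b+1}/s_{b+1}\le\delta$. The induction hypothesis gives $e^{f_{b+1}}A_{b+1}\le e^y$. By (4),
$$A_b\le1+\theta^{1+\delta}(e^y-1).$$
For $u\in[0,1]$, we have $\theta^\delta\le e^{-(1-\theta)\delta}\le e^{-(1-\theta)uy}$. Therefore
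$$\theta^{1+\delta}(e^y-1)=\theta y\int_0^1\theta^\delta e^{uy}\,du\le\theta y\int_0^1e^{u\theta y}\,du=e^{\theta y}-1.$$
Since $\theta y=Z_{b+1}/s_b$, the induction is complete. The case $b=0$ is (9).

**Step 2: The bias absorbs $e^F$.** We show that for every layout in the support,
$$q(\rho)\,e^{F(\rho)}\le e^{2\delta}p(\rho).\tag{10}$$
Let $t=t(\rho)$. If $t\ge1$, summation by parts gives
$$F=\sum_{i=1}^t\frac{Z_i-Z_{i+1}}{s_i}\le\frac{Z_1}{s_1}+\sum_{i=2}^tZ_i\Big(\frac1{s_i}-\frac1{s_{i-1}}\Big)\le\delta+\delta\sum_{i=2}^t\Big(1-\frac{s_i}{s_{i-1}}\Big)\le\delta+\delta\ln\frac1{s_t}.$$
The final bound also holds for $t=0$. By (4) and the mean value theorem, $q(\rho)\le(1+\delta)s_t^\delta\,p(\rho)$. These two bounds give (10).

**Step 3: One moving block.** Put $\eta=6\delta$. We show that
$$\mathbb E_p\big[e^{G_j/\eta}-1\big]\le\frac2\eta\,\mathbb E_pG_j.\tag{11}$$
Split $G_j$ into three parts: the own-load term, the terms of slots at or after the anchor, and the terms of slots before the anchor. We claim that each part $X$ satisfies
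$$\mathbb E_pX^s\le s!\,\delta^{s-1}\,\mathbb E_pX\qquad(s=1,2,\dots).\tag{12}$$
The first part lies in $[0,\delta]$, so (12) is immediate.

For the second part, we use the moment argument behind Khas'minskii's lemma [14]. A layout uses at most one pair $(n',\alpha)$ of a position at depth $|n|+j$ and an anchor. Both sides of (12) are therefore sums over these pairs, and it suffices to treat one pair.

For the slots $\sigma_i=(i,n',\alpha)$ with $i\ge\alpha$, put $g_i=c_{|n'|}\ell_{\sigma_i}$ and $p_i=x_{\sigma_i}/x_\tau$. Their activation events decrease with $i$, so
$$\mathbb E_pX^s\le s!\sum_{i_1\le\dots\le i_s}g_{i_1}\cdots g_{i_s}\,p_{i_s}.$$
Constraint (3) gives $\sum_{i\ge b}p_ig_i\le\delta p_b$. Summing successively over $i_s,i_{s-1},\dots,i_2$ proves (12). The third part is symmetric.

Expanding the exponential and using (12), we get $\mathbb E_p[e^{X/(2\delta)}-1]\le\mathbb E_pX/\delta$. By convexity, $e^{G_j/(6\delta)}$ is at most the average of $e^{X/(2\delta)}$ over the three parts. This proves (11).

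**Step 4: All blocks together.** Since $\eta\Delta\le1$, Proposition 9 applies with $y_j=G_j/\eta$. Together with (11), it gives
$$\mathbb E_p[e^G-1]\le\sum_j(1+120\delta j)\,\mathbb E_pG_j.\tag{13}$$
By (9) and (10), and since $e^A+B\le e^{A+B}$ for $A,B\ge0$,
$$\mathbb E_qe^{F+G}=\mathbb E_qe^F+\mathbb E_q\big[e^F(e^G-1)\big]\le\exp\Big(\mathbb E_pF+e^{2\delta}\,\mathbb E_p[e^G-1]\Big).$$
For $j\ge1$, we have $e^{2\delta}(1+120\delta j)\le e^{122\delta j}=e^{j/\Delta}$. By (13), the last exponent is thus at most the right side of (8). With (7), this completes the proof. ∎

## References

[1] S. Wang, M. Zafer, and K. K. Leung, "Online placement of multi-component applications in edge computing environments," *IEEE Access*, vol. 5, 2017. arXiv:1605.08023.

[2] N. Bansal, K.-W. Lee, V. Nagarajan, and M. Zafer, "Minimum congestion mapping in a cloud," in *Proc. ACM PODC*, 2011.

[3] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts, "On-line routing of virtual circuits with applications to load balancing and machine scheduling," *J. ACM*, vol. 44, 1997.

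[4] Y. Azar, J. Naor, and R. Rom, "The competitiveness of on-line assignments," *J. Algorithms*, vol. 18, 1995.

[5] É. Bamas, S. Li, and L. Rohwedder, "Randomized rounding over dynamic programs," arXiv:2511.03490, 2025.

[6] X. Guo, G. Kortsarz, B. Laekhanukit, S. Li, D. Vaz, and J. Xian, "On approximating degree-bounded network design problems," *Algorithmica*, vol. 84, 2022.

[7] S. Li, C. Xu, and R. Zhang, "Polylogarithmic approximations for robust s-t path," in *Proc. ICALP*, 2024.

[8] L. Rohwedder and R. Zenklusen, "Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering," arXiv:2609.15539, 2026.

[9] A. Figiel, L. Kellerhals, R. Niedermeier, M. Rost, S. Schmid, and P. Zschoche, "Optimal virtual network embeddings for tree topologies," arXiv:2105.07006, 2021.

[10] Y. Azar, D. Panigrahi, and O. Vardi, "Approximation barriers for Directed Steiner Tree, Santa Claus, and unrelated machine makespan," arXiv:2612.30711, 2026.

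[11] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, 2001.

[12] D. D. Sleator and R. E. Tarjan, "A data structure for dynamic trees," *J. Comput. Syst. Sci.*, vol. 26, 1983.

[13] N. Nisan and A. Wigderson, "Hardness vs randomness," *J. Comput. Syst. Sci.*, vol. 49, 1994.

[14] R. Z. Khas'minskii, "On positive solutions of the equation $\mathfrak Au+Vu=0$," *Theory Probab. Appl.*, vol. 4, 1959.
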